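# When Content Providers Volunteer to Pay: How Much Worse than Neutrality Can It Get?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maillé and Schwartz proposed letting content providers (CPs) choose what they pay to access providers (ISPs). With exponential demand, they found markets where CPs volunteer to pay and users gain. We determine how far that finding extends. In their game, with general demand from a finite population, we study the worst ratio of user welfare to its neutral level, over symmetric pure equilibria with positive payments.

First fix the number of CPs. With one ISP, and ties broken independently of its investment, the worst ratio is 1 for Myerson-regular demand. It drops to 0 under an arbitrarily small relaxation of regularity, a collapse that requires negative user prices. With two or more ISPs, users, ISPs and CPs can all lose. We find the exact worst ratio for log-concave demand and every number of ISPs. For regular demand we find it under an explicit condition on the number of ISPs, and in the limit of many ISPs. At the investment elasticities of the original paper, the regular ratio is 0.672 with two ISPs and tends to 0.328. With free CP entry and a suitable entry cost, each of these losses becomes total.

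## I. Introduction

Objections to side payments in the Internet usually concern charges that ISPs impose on CPs. A payment that a CP offers of its own accord seems harmless: the CP could have offered nothing, the ISP receives money, and users see lower prices. However, ISPs build their networks while anticipating these offers. If a better network attracts a smaller payment per click, they have a reason to build less.

We measure this effect in the model of Maillé and Schwartz [1], which builds on Musacchio, Schwartz and Walrand [2]. ISPs invest, CPs choose side payments, ISPs set user prices, and CPs invest in content. In the neutral benchmark, payments are zero and ISPs choose investments and prices together. For exponential demand, the numerical study in [1] associates large advertising revenues with positive payments, more investment, more CP entry and higher user welfare. We ask what a positive payment guarantees when the demand curve is known only to belong to a class.

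Several other works consider voluntary transfers. Ma [3] shows that CP subsidies to users can raise welfare and ISP revenue, and notes that the ISP may respond by raising its price. Malik *et al.* [4] treat revenue sharing as a moral hazard problem. Kalvit *et al.* [5] and Agarwal and Manjunath [6] let CPs fund the capacity of one ISP directly. Altman, Caron and Kesidis [7] show that a side payment can hurt its recipients, but their payment is not chosen by the payer. Closest to our mechanism is Konrad's observation [8] that people who expect to contribute to a public good have a reason to stay poor. It rests on the income pooling found by Warr [9] and by Bergstrom, Blume and Varian [10]. We know of no earlier worst-case comparison of the two regimes of [1].

Our results concern symmetric pure equilibria. For regular demand, we prove a welfare guarantee for any number of ISPs. We then construct markets showing that it cannot be improved for log-concave demand, nor in several other cases. With many ISPs and regular demand the truth is different: the possibility of one ISP making a very large investment keeps the worst ratio above a positive limit, which we compute. With one ISP, and ties broken independently of its investment, regularity is the exact curvature threshold for a volunteered payment always to leave everybody at least as well off.

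Section II describes the model and Section III states the bounds. Section IV adds CP entry, Section V evaluates the bounds, and Section VI concludes. The longer proofs are in the Appendix.

## II. Model

There are $N$ ISPs, each serving its own users, and for now a fixed number $M$ of CPs.

### A. Payment structure and demand

When a user of ISP $n$ clicks on content of CP $m$, the ISP receives $p_n(m)$ from the user and $q_m(n)$ from the CP. The CP receives $a>0$ from advertisers. As in [1], prices and payments may be negative. We require $q_m(n)<a$. The number of clicks is
$$B_{n,m}=\gamma\, c_m^v\, t_n^w\, D(p_n(m)),\qquad \gamma=\frac{1-e^{-kM}}{M^{1-v}N^{1-w}},$$
where $c_m$ and $t_n$ are investments, $k,v,w>0$ and $v+w<1$. We write
$$r=\frac v{1-v},\quad b=\frac w{1-v},\quad \omega=\frac{w}{1-v-w},\quad \pi_s=\frac1{1+rs},\quad \pi=\pi_{1/N}.$$

We describe a price by its *volume* $x=D(p)\in[0,\bar x]$, where $\bar x<\infty$ corresponds to serving everybody. The inverse demand is
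$$P(x)=P(\bar x)+\int_x^{\bar x}\Phi(u)\,u^{-2}\,du ,$$
with $\Phi$ positive, bounded and left-continuous on $(0,\bar x]$. We assume that $P(0+)>0$ and that the user surplus $S(x)=\int_0^x\Phi(u)\,du/u$ is finite. By convention, $\Phi(0)=0$ and $\Phi(\bar x+)=\infty$. The functions
$$R(x)=xP(x),\qquad W(x)=ax+R(x)$$
are continuous and vanish at $0$.

For $\lambda\ge0$, demand is **$\lambda$-regular** if $\Phi(x)/x^{1-\lambda}$ is nondecreasing. This is the standard requirement [11] that the inverse hazard rate $D/|D'|$ have slope at most $\lambda$. The case $\lambda=0$ is log-concavity. It includes the demand $e^{-p/\theta}$ of [1], capped at any population size. The case $\lambda=1$ is Myerson's regularity [12], which we simply call *regular*. Under regular demand $R$ is concave, with left and right derivatives $(R(x)-\Phi(x))/x$ and $(R(x)-\Phi(x+))/x$.

### B. Provider profits

Given the ISP investments, the markets of different CPs are independent, so we drop the index $m$. Let
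$$G_n=R(x_n)+q_nx_n,\qquad y_n=(a-q_n)x_n,\qquad A=\sum_n t_n^wy_n .$$
We call $s_n=t_n^wy_n/A$ the *share* of ISP $n$. A CP earns $\gamma c^vA-\beta(c+c_e)$, where $c_e>0$ is its entry cost. Its optimal investment and profit are therefore
$$c=(v\gamma A/\beta)^{1+r},\qquad \Pi_C=\beta\,(c/r-c_e). \tag{1}$$
From this CP, ISP $n$ then collects
$$C\,t_n^w\,G_n\,A^r,\qquad C=\gamma(v\gamma/\beta)^r . \tag{2}$$
Its profit is its total revenue minus $\alpha t_n$. Here $\alpha,\beta>0$ are the unit costs of investment.

### C. Order of decisions

We keep the timing of [1].

1. *Neutral regime.* Payments are zero. ISPs simultaneously choose investments and prices, and CPs then invest.
2. *Non-neutral regime.* The four stages are ISP investments, payments chosen by CPs, user prices, and CP investments.

A *symmetric equilibrium* is a pure subgame-perfect equilibrium whose outcome treats all ISPs alike and all CPs alike. When $N=1$, a positive investment only rescales later payoffs, and we require later ties to be broken independently of it. For $N\geq2$, tie-breaking is unrestricted.

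## III. Analysis of the games

At a symmetric outcome, the revenue of an ISP and the user welfare are
$$Z=MC\,t^b\,G\,(Ny)^r,\qquad \mathrm{UW}=NMC\,t^b\,(Ny)^r\,S(x).$$
We measure the incentive to invest by the number $K$ defined by
$$\alpha t=wKZ/\pi . \tag{3}$$
A subscript $0$ marks neutral values.

**Proposition 1.** *Under regular demand, the neutral game has a unique symmetric equilibrium outcome. It is given by $K=1$ and*
$$\pi\Phi(x_0)\le R(x_0)\le\pi\Phi(x_0+). \tag{4}$$

For the non-neutral game, define
$$Y(s)=\max_{0\le x\le \bar x}\,[W(x)-\pi_s\Phi(x)],\qquad f(s)=s/Y(s),$$
and let $X(s)$ be the set of maximizers.

**Proposition 2.** *Under regular demand, $f$ is an increasing bijection of $[0,\infty)$. After any nonzero investment profile, the non-neutral game has a continuation equilibrium. In every such equilibrium, and for every CP, $A$ and the shares are the unique solution of*
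$$t_n^w=Af(s_n),\qquad \textstyle\sum_n s_n=1. \tag{5}$$
*Every ISP with $t_n>0$ has $x_n\in X(s_n)$ and $G_n=\pi_{s_n}\Phi(x_n)$.*

*Proof.* Both propositions are proved in Appendices A–C. ∎

An ISP with a large share has its own reason to keep prices low, since its traffic finances content. A CP can therefore pay it less for the same volume.

When $N=1$, revenue is proportional to $t^b$, so $K=1$ in both regimes for any demand. For $N=1$, or for regular demand, (1)–(3) thus give
$$\begin{gathered}
\Big(\frac t{t_0}\Big)^b=\Big[K\,\frac G{G_0}\Big(\frac y{y_0}\Big)^r\Big]^\omega,\qquad
\frac c{c_0}=\Big(\frac t{t_0}\Big)^b\Big(\frac y{y_0}\Big)^{1+r},\\
\frac{\mathrm{UW}}{\mathrm{UW}_0}=\Big(\frac t{t_0}\Big)^b\Big(\frac y{y_0}\Big)^r\frac{S(x)}{S(x_0)} .
\end{gathered}\tag{6}$$

For fixed $v,w$, let $\rho_N(\lambda)$ be the infimum of $\mathrm{UW}/\mathrm{UW}_0$ over all $a>0$, all $\lambda$-regular demands, and all symmetric equilibria with $q>0$. For $\lambda\le1$, set
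$$\eta_\lambda=\frac{\pi(1-\pi)}{1-\lambda\pi},\qquad \kappa_N(\lambda)=1-\frac{N-1}N\cdot\frac{\pi(1-\pi)}{1-\eta_\lambda}.$$
In particular,
$$\kappa_N(0)=\frac{N^2+r+r^2}{N^2+Nr+r^2}>\frac23,\qquad \kappa_N(1)=\frac1{N(1-v)+v}.$$

**Proposition 3.** *Let demand be $\lambda$-regular with $\lambda\le1$. In every symmetric equilibrium with $q\ge0$, the user price is at most its neutral value, and*
$$\min\Big\{\frac{\mathrm{UW}}{\mathrm{UW}_0},\ \frac c{c_0},\ \Big(\frac t{t_0}\Big)^b\Big\}\ \ge\ K^\omega\ \ge\ \kappa_N(\lambda)^\omega .$$
*If $N=1$, then users, the ISP and the CPs are all at least as well off as under neutrality.*

*Proof.* See Appendix D. ∎

Our main result shows how far this guarantee can be improved. For $1-v<z\le1$, let
$$\mu(z)=\max_{\xi>1}\ \frac{z\,\big[((1-v)\xi/z)^{1+r}-1\big]}{w\,(\xi^{1/w}-1)} .$$

**Proposition 4.** *Let $N\ge2$.*

1. *If $\lambda=0$, or if $0<\lambda<1$ and $N\ge1+2/(1-\lambda)$, then $\rho_N(\lambda)=\kappa_N(\lambda)^\omega$.*
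2. *If $\kappa_N(1)>\mu(\pi)$, then $\rho_N(1)=(N(1-v)+v)^{-\omega}$.*
3. *As $N\to\infty$, $\rho_N(1)$ tends to $\mu(1)^\omega$, which lies strictly between 0 and 1.*

*Each value is approached by markets with a unique symmetric equilibrium outcome, in which payments and prices are positive and users, ISPs and CPs are all strictly worse off than under neutrality.*

*Proof.* See Appendices E–H. Most of the work is to rule out large investment deviations, which first-order conditions do not detect. ∎

The extremal markets are simple.

1. For $\lambda=0$, demand is exponential as in [1], and the volunteered payment is just enough to bring in the whole population. An ISP that invests more cannot be induced to serve more users, and CPs cut its payment.
2. For $\lambda=1$, user prices are the same after every investment profile, and only the payments react. They always remain positive. In the limit they equalize the revenues of ISPs with comparable investments, so each ISP keeps only a fraction $1/N$ of the ISP revenue that its marginal investment creates. The CPs thus reproduce the pooling of [9], [10].

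Since $\kappa_N(\lambda)\to1$ for each $\lambda<1$, having many small ISPs removes the worst-case loss in every class short of the regular one. It does not remove it in the regular class.

With one ISP, the discontinuity at $\lambda=1$ is as large as possible.

**Proposition 5.** *Let $N=1$.*

1. *We have $\rho_1(\lambda)=1$ for $\lambda\le1$, and $\rho_1(\lambda)=0$ for every $\lambda>1$. In the latter case, both investment ratios also tend to zero.*
2. *For any demand as in Section II, a symmetric equilibrium with $q>0$ and a nonnegative user price has $\mathrm{UW}/\mathrm{UW}_0\ge\Omega^\omega$, where $\Omega\approx0.567$ solves $\Omega=e^{-\Omega}$.*

*Proof.* See Appendix I. ∎

The collapse therefore needs users to be paid for their clicks, as happens at some of the equilibria plotted in [1]. We do not claim that $\Omega$ is optimal.

## IV. Entry game for Content Providers

Suppose now that a symmetric equilibrium is played for each $M$. The number of entrants is the largest $M\geq1$ with $\Pi_C\ge0$, or zero if there is none.

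**Proposition 6.** *Fix $N$ and $\lambda\ge0$.*

1. *If $N=1$ and $\lambda\le1$, then in every $\lambda$-regular market with $q\ge0$ for each $M$, entry and user welfare are at least their neutral values.*
2. *In every other case, there are a $\lambda$-regular market and an entry cost for which CPs would choose $q>0$ for each $M$, yet none enters, while some enter under neutrality.*

*Proof.* By (3), $t_0^{1-b}$ depends on $M$ only through the factor $M\gamma^{1+r}$, which is proportional to $(1-e^{-kM})^{1+r}$. Hence $\mathrm{UW}_0$, which is proportional to $t_0$, increases with $M$. By (1), $c_0=O(1/M)$. For $N=1$, the same calculation gives $c=O(1/M)$.

In the first case, Proposition 3 gives $c\ge c_0$ and $\mathrm{UW}\ge\mathrm{UW}_0$ for each $M$. Since $\Pi_C\geq0$ exactly when $c\ge rc_e$, both claims follow.

In the second case, take a market with $c/c_0<1$ from Proposition 4 with $\lambda=0$ if $N\ge2$, or from Proposition 5 if $N=1$. Neither the construction nor this ratio depends on $M$. Choose $rc_e=\max_M c_0(M)$. ∎

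## V. Numerical results

Table I evaluates the exact ratios at the values $v=w=0.3$ used in [1].

| Demand class | $N=1$ | $N=2$ | $N=3$ | $N=4$ | $N\to\infty$ |
|---|---|---|---|---|---|
| Log-concave | 1 | 0.936 | 0.938 | 0.946 | 1 |
| Regular | 1 | 0.672 | 0.519 | 0.428 | 0.328 |

*Table I. Worst ratio of user welfare to its neutral level when CPs volunteer to pay ($M$ fixed).*

Maximizing over $\xi$ shows that the condition in Proposition 4(2) holds whenever
$$1-b/N>(1-b)\,N^\omega\,(1-v+v/N)^{1/(1-v-w)},$$
which here covers $N=2,3,4$. The same calculation shows that $\mu(1)$ is the root in $(0,1)$ of
$$\mu^\omega(1-w\mu)=(1-b)(1-v)^{(1-w)/(1-v-w)}.$$

For comparison, the investment condition of [1] gives $K\approx0.985$ for uncapped exponential demand and $N=2$. A loss of about 1% is thus already implicit there when the payment is barely positive. With the same elasticities and two ISPs, other regular demand curves make users lose almost a third of their welfare, although they pay a lower price per click.

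## VI. Concluding Comments

A CP's willingness to pay is not by itself evidence that users benefit. In the equilibria studied here, it is sufficient evidence when one ISP faces regular demand. With a second ISP, or just beyond regularity, everybody can lose.

Several questions remain open. For the finite values of $N$ not covered by Proposition 4, we have the guarantee of Proposition 3 without a matching example. We have not determined the ratio for irregular demand with several ISPs, nor treated asymmetric or mixed equilibria. We prove existence of a symmetric non-neutral equilibrium in our examples, not for all demands. Finally, our benchmark is the neutral game of [1], [2]. If neutral ISPs observed each other's investments before pricing, the ratios for $N\ge2$ could differ.

## Appendix

Demand is regular in Appendices A–H.

### A. ISP choices of user prices

Fix investments and payments, and ignore ISPs with $t_n=0$. Call ISP $n$ *active* if $P(0+)+q_n>0$. In a price equilibrium, an inactive ISP chooses $x_n=0$. An active ISP earns positive revenue and maximizes $\ln G_n+r\ln A$. This function is concave in $x_n$, and its optimality condition is
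$$\pi_{s_n}\Phi(x_n)\le G_n\le\pi_{s_n}\Phi(x_n+). \tag{7}$$

The potential [13] $\sum_{n\text{ active}}\ln G_n+r\ln A$ is the sum of a separable concave function and a differentiable concave function. Its coordinatewise maximizers are therefore its global maximizers. Hence price equilibria exist and form a convex set. By strict concavity of the logarithm, they all give the same $A$. If no ISP is active, then $A=0$.

### B. CP choices of payments: proof of Proposition 2

We work with shares, as is customary for aggregative games [14]. The function $W-\pi_s\Phi$ is upper semicontinuous, so $X(s)$ is nonempty. For small $x>0$, we have $W(x)-\Phi(x)=x(a+R'_-(x))>0$. Thus $Y(s)\ge Y(0)>0$ and $0\notin X(s)$. Moreover, $Y$ is bounded, continuous, and convex as a function of $\pi_s$.

Let demand be $\lambda$-regular with $\lambda\le1$, and take $x\in X(s)$. For $0<u<1$,
$$W(x)-W(ux)\ge\pi_s[\Phi(x)-\Phi(ux)]\ge\pi_s\Phi(x)(1-u^{1-\lambda}).$$
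Dividing by $1-u$ and letting $u\uparrow1$ gives $W(x)-\Phi(x)\ge\pi_s(1-\lambda)\Phi(x)$. Equivalently,
$$Y(s)\ge(1-\lambda\pi_s)\Phi(x). \tag{8}$$
In particular $W(x)\ge\Phi(x)$, so
$$\frac{W(x)-\pi_\sigma\Phi(x)}\sigma=\frac{W(x)-\Phi(x)}\sigma+r\pi_\sigma\Phi(x)$$
is strictly decreasing in $\sigma$. Therefore $Y(\sigma)/\sigma>Y(s)/s$ for $0<\sigma<s$. It follows that $f$ is an increasing bijection and that (5) has a unique solution $(A,(s_n))$.

Consider any payments leading to a value $A'>0$ and shares $s'_n$. By (7), an active ISP has $y_n=W(x_n)-G_n\le Y(s'_n)$. Hence $A'f(s'_n)\le t_n^w=Af(s_n)$ for all $n$. If $A'\ge A$, then $s'_n\le s_n$ for all $n$. Both share vectors sum to one, so all these inequalities are equalities. In that case $A'=A$, $x_n\in X(s_n)$ and $G_n=\pi_{s_n}\Phi(x_n)$.

Conversely, pick $x_n\in X(s_n)$ and offer $q_n=a-Y(s_n)/x_n$. These volumes satisfy (7) and give the value $A$. By Appendix A, the CP secures $A$. Its profit increases with $A$, which finishes the proof. ∎

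### C. Neutral investments: proof of Proposition 1

Suppose that one ISP multiplies its investment by $\tau$, and that this multiplies its revenue by $\hat Z$. Put $\xi=\tau^w$. By (3), in either regime the deviation is unprofitable exactly when
$$\hat Z-1\le(wK/\pi)(\xi^{1/w}-1). \tag{9}$$
Since $\tau^b-1\le b(\tau-1)$, a sufficient condition is
$$\hat Z\le1-\zeta+\zeta\,\xi^{1+r},\qquad \zeta=(1-v)K/\pi . \tag{10}$$
Zero investment by all ISPs is never an equilibrium, because a sole investor can earn a positive multiple of $t^b$.

In the neutral regime, (7) at a symmetric point is (4). It characterizes the unique maximizer of the strictly concave function $\ln R(x)+(r/N)\ln x$. At fixed volumes, the elasticity of an ISP's revenue in its own investment is $w(1+r/N)=w/\pi$. Thus $K=1$ is necessary.

For sufficiency, let the deviator choose volume $x'$ for some CP, and put $u=\xi x'$. Its revenue from that CP, raised to the power $1-v$, is proportional to
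$$[\xi R(u/\xi)]^{1-v}\,[u+(N-1)x_0]^v .$$
This is jointly concave in $(\xi,u)$ on the convex set where $R(u/\xi)\ge0$. Its maximum over $u$, normalized to 1 at $\xi=1$, is thus a concave function $U(\xi)$. At $\xi=1$, $U$ touches from above the value obtained by keeping $x'=x_0$, whose slope is $1-v+v/N=\zeta\le1$. Hence $U\le1-\zeta+\zeta\xi$. Raising this to the power $1+r$ and using convexity gives (10). ∎

### D. Small deviations: proof of Proposition 3

By Proposition 2 and (4),
$$y=Y(1/N)\ge W(x_0)-\pi\Phi(x_0)\ge ax_0=y_0 .$$
Since $q\ge0$, we have $R(x)\le G=\pi\Phi(x)<\Phi(x)$, so $R'_-(x)<0$. If $x<x_0$, we would obtain the contradiction
$$R(x_0)<R(x)\le\pi\Phi(x)\le\pi\Phi(x_0)\le R(x_0).$$
Thus $x\ge x_0$. If $x=x_0$, then $G\ge R(x)=G_0$. If $x>x_0$, then $G\ge\pi\Phi(x_0+)\ge G_0$. By (6), the three ratios are at least $K^\omega$.

For $N=1$ we have $K=1$, and ISP profit is proportional to $t$, so the proof is complete.

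For $N\ge2$, let one ISP raise its investment until its share is $s>1/N$. Each other ISP then has share $s'=(1-s)/(N-1)$. From now on, a hat denotes division by the value at the symmetric point. By (5),
$$\hat A=1/\hat f(s'),\qquad \xi=\hat f(s)/\hat f(s'). \tag{11}$$
Put $\eta=\pi(1-\pi)\Phi(x)/y$. By (8), $\eta\le\eta_\lambda<1$.

The function $Y$ is convex in $\pi_s$ and lies above $W(x)-\pi_s\Phi(x)$, with equality at $s=1/N$. Its one-sided elasticities in $s$ at that point therefore satisfy $\eta_-\le\eta\le\eta_+$. Every $x'\in X(s)$ has
$$\Phi(x')\ge\frac{Y(s)-y}{\pi-\pi_s}\ge\frac{\eta_+}\eta\,\Phi(x). \tag{12}$$
Consequently, whatever the tie-breaking, $\hat Z\ge\xi\hat A^r(\pi_s/\pi)(\eta_+/\eta)$. Letting $s\downarrow1/N$ in (9) forces $\eta_+=\eta$.

With $h=\ln(Ns)\downarrow0$, (11) gives
$$\ln\hat A=\frac{1-\eta_-}{N-1}\,h+o(h),\qquad \ln\xi=\ln\hat A+(1-\eta)h+o(h).$$
Hence
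$$\lim\frac{\ln\hat A}{\ln\xi}\ge\frac1N,\qquad \lim \frac h{\ln\xi}\le\frac{N-1}{N(1-\eta)}.$$
Also $\ln(\pi_s/\pi)=-(1-\pi)h+o(h)$, while (9) requires $\limsup\,\ln\hat Z/\ln\xi\le K/\pi$. Using $1+r/N=1/\pi$, we conclude that
$$K\ge1-\frac{N-1}N\cdot\frac{\pi(1-\pi)}{1-\eta}\ge\kappa_N(\lambda). \tag{13}$$
This completes the proof. ∎

### E. A family of markets

Let $0<\nu\le1$, $\delta>\nu\pi$ and $0<\underline p<\pi$. Take
$$\bar x=1,\qquad \Phi(x)=x^\nu,\qquad P(1)=\underline p,\qquad a=1+\delta-\underline p .$$
This is a constant pass-through demand [15], capped at volume 1. It is $(1-\nu)$-regular.

**Continuation play.** The function $W-\pi_s\Phi$ has second derivative $-\nu x^{\nu-2}[1-(1-\nu)\pi_s]<0$. Its first derivative is $[W-(1+\nu\pi_s)\Phi]/x$, which equals $\delta-\nu\pi_s$ at $x=1$. Its unique maximizer $x_s$ therefore satisfies
$$W(x_s)/\Phi(x_s)=1+\max(\delta,\nu\pi_s),$$
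and $x_s=1$ on a neighborhood of $[1/N,1]$. By (2) and (5), an ISP with share $s$ has revenue $MCA^{1+r}g(s)$, where
$$g(s)=f(s)\pi_s\Phi(x_s)=\frac s{rs+L(s)},\qquad L(s)=\max\{\delta(1+rs),\nu\}.$$

**The candidate equilibrium.** At a symmetric point, $x=1$, $q=\pi-\underline p>0$ and $y=1+\delta-\pi$. Revenue is differentiable there, and the computation leading to (13) holds with equality. The only candidate outcome thus has
$$K=1-\frac{N-1}N\cdot\frac{\pi(1-\pi)}{1-\eta}\in(0,1),\qquad \eta=\frac{\pi(1-\pi)}{1+\delta-\pi}. \tag{14}$$
By (4), the neutral volume satisfies
$$x_0^{1-\nu}=\frac{1-(1-\nu)\pi}{1-(1-\nu)\underline p}\ \text{ if }\nu<1,\qquad x_0=e^{\underline p-\pi}\ \text{ if }\nu=1 .$$
The remaining factors in (6) are
$$\frac G{G_0}=\frac{S(1)}{S(x_0)}=x_0^{-\nu},\qquad \frac y{y_0}=\frac{1+\delta-\pi}{(1+\delta-\underline p)\,x_0}. \tag{15}$$

In each construction below, the ratios (15) tend to 1 and $K$ tends to a limit below 1. Users and CPs then lose, by (6). The ratio of ISP profits approaches $K^\omega(1-wK/\pi)/(1-w/\pi)$. This is also below 1, because its numerator increases with $K$ on $(0,1]$.

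**Arbitrary deviations.** The candidate gives positive profit, so investing zero is unprofitable. Any positive deviation corresponds to a share $s\in(0,1)$, with $s'=(1-s)/(N-1)$. Put $F=\hat f^{\,1+r}$. By (11), $\hat Z=\hat g(s)/F(s')$, and (10) becomes
$$H(s):=\zeta F(s)+(1-\zeta)F(s')-\hat g(s)\ge0 .$$
Here $0<\zeta<1$. The first-order condition (14) says that $H(1/N)=H'(1/N)=0$.

Let $\Gamma$ be $F$ minus its tangent at $1/N$. Let $\Delta$ be the tangent of $\hat g$ at $1/N$ minus $\hat g$. The tangent terms cancel in $H$, so
$$H(s)=\zeta\Gamma(s)+(1-\zeta)\Gamma(s')+\Delta(s).$$
We have $g(\sigma)\le\sigma/(\delta+(1+\delta)r\sigma)$, with equality when $x_\sigma=1$. Therefore
$$\Delta(\sigma)\ge\frac{N\delta(1+\delta)r\,(\sigma-1/N)^2}{(\delta+(1+\delta)r/N)\,(\delta+(1+\delta)r\sigma)}\ge0, \tag{16}$$
where the first inequality is an equality when $x_\sigma=1$.

Since $W$ is concave and $W'(1)=\delta>0$, it is increasing. Hence $g(\sigma)+\sigma=f(\sigma)W(x_\sigma)\le(1+\delta)f(\sigma)$, with equality near $1/N$. As $g(1/N)=\pi f(1/N)$, the function $\hat f$ lies at most $\pi\Delta/(1+\delta)$ below its tangent. Define
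$$E(u)=u^{1+r}-1-(1+r)(u-1)\ge0,\qquad \ell=\frac{(1+r)\pi}{1+\delta}.$$
We obtain
$$\Gamma\ge E(\hat f)-\ell\Delta,\qquad H(s)\ge(1-\zeta\ell)\,\Delta(s)+(1-\zeta)\,\Gamma(s'). \tag{17}$$
Note that $\zeta\ell=K/(1+\delta)<1$. In particular, a deviation is unprofitable whenever $\Gamma(s')\ge0$.

### F. Proof of Proposition 4(1)

Take $\nu=1-\lambda$, $\delta=\nu\pi+\varepsilon$ and $\underline p=\pi-\varepsilon$. As $\varepsilon\downarrow0$, we have $K\to\kappa_N(\lambda)$ and the ratios (15) tend to 1. Given Proposition 3, it remains to show that the candidate is an equilibrium.

By the envelope theorem, the elasticity of $Y$ at $\sigma$ is
$$\eta(\sigma)=r\pi_\sigma g(\sigma)=\frac{r\sigma}{\Lambda(\sigma)+r\sigma},\qquad \Lambda(\sigma)=(1+r\sigma)L(\sigma)+(r\sigma)^2 .$$
Since $\Lambda$ is increasing, $1-\eta(\sigma)$ has elasticity at least $-\eta(\sigma)$. The derivative $F'=(1+r)F\,(1-\eta(\sigma))/\sigma$ is continuous and piecewise smooth, and its elasticity is at least
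$$(1+r)(1-\eta(\sigma))-1-\eta(\sigma)=r\,(1-\eta(\sigma))\,\big(1-2\sigma/\Lambda(\sigma)\big).$$
Thus $F$ is convex on any interval where $\Lambda(\sigma)\ge2\sigma$, and in particular on $(0,\nu/2]$. If $N\ge1+2/\nu$, then both $s'$ and $1/N$ lie in that interval, so $\Gamma(s')\ge0$.

The remaining case is $\nu=1$ and $N=2$, where $\Lambda(\sigma)\ge1+r\sigma$. Convexity again gives $\Gamma(s')\ge0$ if $s'\le1/2$ or $r\ge1$. Otherwise $r<1$ and $s<1/2<s'=1-s$. Then $\ell\le2\pi/(1+\pi)\le1$. Moreover $x_{s'}=1$, so (16) gives $\Delta(s')\le\Delta(s)$. By (17), $H(s)\ge(1-\ell)\Delta(s)\ge0$. ∎

### G. The constructions for Proposition 4(2) and 4(3)

Take $\underline p=(1-v)/2$ and $\nu<\min(\delta,1)$. Then $x_s=1$ for every $s$, so $K$, $f$ and $g$ do not depend on $\nu$. We consider two limits.

* **(a)** $N$ is fixed, $\kappa_N(1)>\mu(\pi)$ and $\delta\to0$. By (14), $K\to K^*:=\kappa_N(1)$. Put $z=\pi$.
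* **(b)** $N\to\infty$ and $\delta=(1-\pi)^2K^*/(1-K^*)$, for a fixed $K^*\in(\mu(1),1)$. (Appendix H checks that $\mu(1)<1$.) By (14), $K\to K^*$. Put $z=1$.

In both cases $K^*>\mu(z)$, $N\delta\to0$ and $\delta/(1-\pi)\to0$. For fixed $N$ and $\delta$, letting $\nu\to0$ gives $x_0\to(1-\pi)/(1-\underline p)$. Hence $x_0^{-\nu}\to1$, and $y/y_0$ tends to a value in $[1,\,1+\delta/(1-\pi)]$. We can therefore choose $\nu$ so that the ratios (15) tend to 1.

It remains to show that the candidate is eventually an equilibrium. Suppose that profitable deviations exist along a subsequence. We first show that their shares satisfy $s\to1$.

In case (a), suppose instead that $s'$ stays bounded away from 0 along a further subsequence. Then (16) gives $\Delta(s')=O(\delta)\,(s'-1/N)^2$. We have $f(\sigma)=(g(\sigma)+\sigma)/(1+\delta)$, with $g$ increasing and at most $1/r$. So $\hat f$ is uniformly bounded on $[0,1]$, and
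$$|\hat f(s')-1|\ge|s'-1/N|/(1+1/r).$$
Thus $E(\hat f(s'))$ is at least a fixed positive multiple of $(s'-1/N)^2$. By (17), $\Gamma(s')\ge0$ for small $\delta$, a contradiction.

In case (b), equality in (16) gives
$$\frac{\Delta(s')}{\Delta(s)}\le\frac{\max(1,s/s')}{(N-1)^2}\le\frac1{(N-1)(1-s)} .$$
By (17), $H(s)<0$ requires $(N-1)(1-s)<(1+r)/(1-K)$. Hence $s\to1$.

Now, in both cases, $g(s)$ and $g(1/N)=1/(N\delta+(1+\delta)r)$ tend to $1/r$. Therefore $\hat g(s)\to1$ and
$$\hat f(s)=\hat g(s)\,\pi/\pi_s\to z/(1-v)>1 .$$
Eventually $\xi\ge\hat f(s)$, so $\xi$ stays bounded away from 1, and
$$\hat Z=\xi^{1+r}\,\frac{\hat g(s)}{F(s)}=(1+o(1))\Big(\frac{(1-v)\xi}z\Big)^{1+r}.$$
Since $1+r<1/w$, the quotient $\xi^{1+r}/(\xi^{1/w}-1)$ stays bounded. The failure of (9) then gives $K\le\mu(z)+o(1)$, which contradicts $K^*>\mu(z)$.

Together with Proposition 3, case (a) proves part 2. Letting $K^*\downarrow\mu(1)$ in case (b) gives $\limsup_N\rho_N(1)\le\mu(1)^\omega$. ∎

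### H. Large deviations: the lower bound in Proposition 4(3)

Clearly $\mu(1)>0$. For $\xi>1$,
$$((1-v)\xi)^{1+r}-1\le(1-v)^{1+r}(\xi^{1+r}-1)\le(1-v)^r\,w\,(\xi^{1/w}-1),$$
so $\mu(1)\le(1-v)^r<1$.

Take any regular markets and symmetric equilibria with $N\to\infty$ and $K\to K^*<1$. By (13), $0<1-\eta\le(1-\pi)/(1-K)$, so $\eta\to1$. Since $N(1-\pi)=r\pi$, it follows that
$$Ny/\Phi(x)=r\pi^2/\eta\to r .$$

Fix $\xi>1$, and let $s$ and $x'$ be the deviator's share and its volume for some CP. By (12), $\Phi(x')\ge\Phi(x)$. As $\pi_s\ge1-v$, the deviator's $G$ is at least $(1-v)\Phi(x)$. By (5) and (8), the new value of $A$ is
$$\xi t^w\,Y(s)/s\ \ge\ \xi t^w\,r\pi_s\Phi(x')\ \ge\ \xi t^w\,r(1-v)\Phi(x).$$
Consequently,
$$\hat Z\ge\frac{((1-v)\xi)^{1+r}}\pi\Big(\frac{r\Phi(x)}{Ny}\Big)^r\longrightarrow((1-v)\xi)^{1+r}.$$
Passing to the limit in (9) and maximizing over $\xi$ gives $K^*\ge\mu(1)$. Since $\mathrm{UW}/\mathrm{UW}_0\ge K^\omega$ whenever $q>0$, we conclude that $\liminf_N\rho_N(1)\ge\mu(1)^\omega$. ∎

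### I. One ISP: proof of Proposition 5

Here $\pi=1-v$ and $K=1$. Given $q$, the ISP maximizes $(P(x)+q)x^{1+r}$. The CP chooses $q$ to maximize $y$.

**Part 1.** For $\lambda\le1$, Proposition 3 gives $\rho_1(\lambda)\ge1$. The parameters of Appendix F, used with $N=1$, give ratios tending to 1.

The demand classes are nested, so for $\lambda>1$ we may assume $\lambda<1/\pi$. Put $d=1/\lambda-\pi\in(0,1)$. For large $\bar x$, take
$$\Phi(x)=\min(x,x^{1-\lambda}),\qquad P(1)=\pi,\qquad a=d+2/\bar x .$$
This demand is $\lambda$-regular. It has $P(x)=\pi-\ln x$ for $x\le1$ and $P(x)=x^{-\lambda}/\lambda-d$ for $x\ge1$. The derivative of the ISP's objective has the sign of $q-Q(x)$, where
$$Q(x)=\frac{\pi\Phi(x)}x-P(x)=\begin{cases}\ln x,&x\le1,\\ d\,(1-x^{-\lambda}),&x\ge1.\end{cases}$$
Since $Q$ is continuous and strictly increasing, $x_0=1$, and $Q(x)$ is the least payment that induces volume $x$.

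The CP thus maximizes $(a-Q(x))x$. On $(0,1]$, this is at most $a+1/e<2$. On $[1,\bar x]$ it equals $2x/\bar x+d\,x^{1-\lambda}$, which is convex and exceeds 2 at $\bar x$. The unique optimum is therefore $x=\bar x$, with $q=Q(\bar x)>0$.

As $\bar x\to\infty$,
$$\frac y{y_0}\to\frac2d,\qquad \frac{S(\bar x)}{S(1)}\le\frac\lambda{\lambda-1},\qquad \frac G{G_0}=\bar x^{\,1-\lambda}\to0 .$$
All three ratios in (6) tend to zero.

**Part 2.** Let $V(q')=\max_x(P(x)+q')x^{1+r}$, and let $x(q')$ be the ISP's response to a payment $q'$. The function $V$ is convex and nondecreasing, has subgradient $x(q')^{1+r}$, and tends to 0 at $-\infty$.

By monotonicity of subgradients, $x(q')\ge x_0$ for every $q'>0$. Hence $x\ge x_0$. The CP could offer an arbitrarily small positive payment, so also $y\ge y_0$. By (6), it suffices to show that
$$\frac{Gy^r}{G_0y_0^r}=\frac{(a-q)^r\,V(q)}{a^r\,V(0)}\ge\Omega .$$

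Put $u=rq/(a-q)$. Since $V(q)\ge V(0)$, this ratio is at least $(1+u/r)^{-r}\ge e^{-u}$.

Optimality for the CP also gives $x(q')\le y/(a-q')$ for all $q'<a$. Therefore
$$a^rV(0)\le a^r\int_{-\infty}^0\Big(\frac y{a-q'}\Big)^{1+r}dq'=\frac{y^{1+r}}r .$$
So the ratio is also at least $rG/y=r(p+q)/(a-q)$, which is at least $u$ because $p\ge0$. Finally, $\max(u,e^{-u})\ge\Omega$. ∎
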